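# Limits of Gradient Dominance in the Linear Quadratic Regulator: Singular Covariances, the Number of Inputs, and Controllability Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of the discrete-time Linear Quadratic Regulator (LQR) is globally gradient dominated when the initial covariance $W$ is positive definite. Watanabe and Zheng recently proved gradient dominance on compact sets for singular $W$, provided that every stabilizing gain has a positive definite accumulated state covariance. We determine when their conclusion can be made global in discrete time. Under their assumptions, and with $m$ linearly independent inputs, a global constant always exists for $m=1$. For $m=2$ it exists exactly when two explicit subspace conditions hold, and for $m\ge3$ exactly when $W\succ0$. Whenever it does not exist, there are gains with arbitrarily large cost and bounded gradient.

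For controllable systems with $\operatorname{Im}W=\operatorname{Im}B$, we also find the order of the best constant on the sublevel set $\{J\le\nu\}$ as $\nu\to\infty$. In discrete time with $m\ge2$ it is $\nu^{1-\ell}$, where $\ell$ is the size, capped at $m-1$, of the largest staircase that fits under the controllability indices. In continuous time it is $\nu^{1-2\kappa_1}$, where $\kappa_1$ is the largest index.

## 1 Introduction

The Linear Quadratic Regulator (LQR) is the standard test case for policy gradient methods in control. One minimizes a quadratic cost $J(K)$ over the set $\mathcal K$ of stabilizing feedback gains. The problem is nonconvex, but it satisfies the *gradient dominance*, or *Polyak–Łojasiewicz*, inequality
$$
\mu\,(J(K)-J^\star)\le\|\nabla J(K)\|_F^2 , \tag{1}
$$
which yields exponential convergence of the gradient flow. When the initial covariance $W$ is positive definite, the range of validity of (1) is well understood. In discrete time, one constant $\mu>0$ works on all of $\mathcal K$ [1, 2]. In continuous time, (1) holds on each sublevel set [3, 4], but not globally in general [5, 8]. Even there, the gradient stays bounded away from zero at large cost, so the flow tolerates small gradient errors [7, 8].

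Singular covariances arise naturally. The function $J$ is also the stationary cost under white process noise of covariance $W$, and noise that enters through the actuators has $\operatorname{Im}W=\operatorname{Im}B$. Watanabe and Zheng [6] treat singular $W$ in both time models by a convex lifting. They assume that the accumulated state covariance $X_K$ is positive definite for every stabilizing gain, and they give two sufficient conditions for this:

- **(C1)** $W\succ0$;
- **(C2)** $(A,B)$ is controllable and $\operatorname{Im}B\subseteq\operatorname{Im}W$.

They obtain (1) on compact subsets of $\mathcal K$ [6, Cor. 1]. Their global discrete-time result [6, Cor. 2] requires (C1), and for their example under (C2) they claim only a local inequality [6, Ex. 2]. In a different direction, Liu [9] shows that for general singular $W$ in continuous time, the gradient flow can reach the stability boundary at finite cost. The assumption of [6] rules this out (Lemma 1 below). Two questions remain. Does the global constant of discrete time survive when $W$ is singular? If not, how fast does the constant deteriorate as the cost level grows?

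**Our contributions.** We work under the assumptions of [6], with an input matrix $B$ of full column rank $m$.

First, we answer the first question by a necessary and sufficient condition (Theorem 1). For controllable systems it reads as follows. One input needs no further condition, two inputs need exactly (C2), and three or more inputs need exactly (C1). Thus the hypothesis $W\succ0$ in [6, Cor. 2] can be removed for one input. Within this setting, it cannot be weakened for any system with three or more inputs.

Second, we answer the second question for every controllable system with $\operatorname{Im}W=\operatorname{Im}B$, which is the worst case of (C2) (Theorem 2). Let $\kappa_1\ge\dots\ge\kappa_m$ be the controllability indices, and put
$$
\ell=\min\Big\{m-1,\ \min_{1\le j\le m}(\kappa_j+j-1)\Big\}. \tag{2}
$$
The best constant on $\{J\le\nu\}$ has order $\nu^{1-\ell}$ in discrete time with $m\geq2$, and order $\nu^{1-2\kappa_1}$ in continuous time. The worst-case time for the gradient flow to halve the cost level has the reciprocal order. When $\ell\ge3$, the discrete-time gradient tends to zero along a sequence of gains whose cost diverges. Table 1 compares these results with earlier ones.

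| Time | Result | Setting | Best constant on $\{J\le\nu\}$ |
|---|---|---|---|
| Discrete | [1, 2], [6, Cor. 2] | $W\succ0$ | $\asymp1$ |
| Continuous | [7] | $W=I$, $Q\succ0$ | $\gtrsim\nu^{-1}$ |
| Both | [6, Cor. 1] | $X_K\succ0$ on $\mathcal K$ | positive on compact sets |
| Discrete | Theorem 1 | $X_K\succ0$ on $\mathcal K$ | $\asymp1$ or $\lesssim\nu^{-1}$, by an exact criterion |
| Discrete | Theorem 2 | controllable, $\operatorname{Im}W=\operatorname{Im}B$, $m\ge2$ | $\asymp\nu^{1-\ell}$ |
| Continuous | Theorem 2 | controllable, $\operatorname{Im}W=\operatorname{Im}B$ | $\asymp\nu^{1-2\kappa_1}$ |

*Table 1: Gradient dominance constants for a fixed system as $\nu\to\infty$. Theorems 1 and 2 also use Assumption 1.*

Both theorems are proved by finding how large a gain of cost $\nu$ can be. The passage from this quantity to (1) uses two known arguments. One is differentiation along a curve of smallest gradients in semialgebraic geometry [10, 11]. The other is the path-length argument by which gradient dominance implies quadratic growth [12]. We also use the Brunovský form [13], standard constructions of geometric control [14], and an inequality of Mahler [15]. The new ingredients are the families of large gains with small cost and the matching upper bounds.

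**Notation and paper organization.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $f\lesssim g$ means $f\le Cg$, where $C$ depends only on the problem data, and $f\asymp g$ means $f\lesssim g\lesssim f$. Such relations are asserted for all $K\in\mathcal K$, or for all large values of a parameter $\nu$ or $\tau$.

Section 2 sets up the problem, and Section 3 states the results with examples. Section 4 proves the classification, and Section 5 computes the exponents. Section 6 concludes. The appendix proves two supporting lemmas.

## 2 Problem formulation

### 2.1 LQR policy optimization

Consider $x_{t+1}=Ax_t+Bu_t$ (DT) or $\dot x=Ax+Bu$ (CT), where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\mathbb E[x_0x_0^{\mathsf T}]=W$. For the policy $u=Kx$, put $A_K=A+BK$. The set $\mathcal K$ consists of the gains for which $A_K$ is stable in the relevant time model. For $K\in\mathcal K$, let $X_K$ solve
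$$
A_KXA_K^{\mathsf T}-X+W=0\quad\text{(DT)},\qquad A_KX+XA_K^{\mathsf T}+W=0\quad\text{(CT)}. \tag{3}
$$
The image of $X_K$ is the controllable subspace of $(A_K,W^{1/2})$. The cost is
$$
J(K)=\operatorname{Tr}\big((Q+K^{\mathsf T}RK)X_K\big).
$$

**Assumption 1.** The matrices $Q,W\succeq0$ are nonzero and $R\succ0$. The pair $(A,B)$ is stabilizable, $(Q^{1/2},A)$ is detectable, and $\operatorname{rank}B=m\ge1$.

**Assumption 2.** $X_K\succ0$ for every $K\in\mathcal K$.

Apart from the rank condition on $B$, these are the assumptions of [6]. Assumption 2 is stated there as an equivalence, whose other direction is automatic by Lemma 1 below. Each of (C1) and (C2) implies Assumption 2 [6, Prop. 1]. We write $K^\star$ for the Riccati gain and $J^\star$ for the optimal cost. We denote the controllable subspace of $(A,B)$ by $\mathcal C=\operatorname{Im}[B,AB,\dots,A^{n-1}B]$.

### 2.2 The best constant on a sublevel set

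Let $\mathcal K_\nu=\{K\in\mathcal K: J(K)\le\nu\}$. It is convenient to compare $J$ with a cost that has no weights:
$$
E(K)=1+\operatorname{Tr}X_K+\operatorname{Tr}(KX_KK^{\mathsf T}).
$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold in both time models.*

1. *$1+J(K)\asymp E(K)$ on $\mathcal K$.*
2. *If (3) has a positive semidefinite solution for a gain $K$, then $K\in\mathcal K$.*
3. *Every $\mathcal K_\nu$ is compact, and $J$ takes every value in $[J^\star,\infty)$.*

The proof is in the appendix. For $\nu>J^\star$, define
$$
r(\nu)=\max_{K\in\mathcal K_\nu}\|K-K^\star\|_F,\qquad
g(\nu)=\min_{J(K)=\nu}\|\nabla J(K)\|_F,\qquad
\mu(\nu)=\inf_{J^\star<s\le\nu}\frac{g(s)^2}{s-J^\star}.
$$
Thus $\mu(\nu)$ is the best constant in (1) on $\mathcal K_\nu$. By [6, Cor. 1], inequality (1) holds with a positive constant on every compact subset of $\mathcal K$. Hence $\mu(\nu)>0$ and $g(\nu)>0$. We call $J$ *globally gradient dominated* if $\inf_\nu\mu(\nu)>0$.

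For $\nu>2J^\star$, let $T(\nu)$ be the supremum, over initial gains in $\mathcal K_\nu$, of the time at which the flow $\dot K=-\nabla J(K)$ enters $\mathcal K_{\nu/2}$.

## 3 Limits of gradient dominance

We first state the classification, then the exact rates, and finally give examples.

### 3.1 Global gradient dominance in discrete time

**Theorem 1 (Classification).** *Consider the discrete-time LQR under Assumptions 1 and 2. The cost is globally gradient dominated if and only if at least one of the following holds:*

1. *$m=1$;*
2. *$m=2$, $\operatorname{Im}B\subseteq\operatorname{Im}W$, and $\operatorname{Im}W+\mathcal C=\mathbb R^n$;*
3. *$W\succ0$.*

*In every other case, $g(\nu)\lesssim1$ and $\mu(\nu)\lesssim1/\nu$.*

In particular, the single-input system in [6, Ex. 2] is globally gradient dominated. The last statement of the theorem excludes intermediate behavior, such as $\mu(\nu)\asymp\nu^{-1/2}$.

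### 3.2 Exact rates in continuous and discrete time

A single exponent governs all the quantities of Section 2.2.

**Proposition 1 (Growth exponent).** *Under Assumptions 1 and 2, in either time model, there is a rational number $\alpha\ge0$ such that*
$$
r(\nu)^2\asymp\nu^{\alpha},\qquad \mu(\nu)\asymp\min\{1,\nu^{1-\alpha}\}.
$$
*If $\alpha>0$, then also $g(\nu)^2\asymp\nu^{2-\alpha}$ and $T(\nu)\asymp\nu^{\alpha-1}$. Moreover,*
$$
\alpha=\min\{a\ge0:\ \|K\|_F^2\lesssim E(K)^a\text{ on }\mathcal K\}. \tag{4}
$$

By (4), $\alpha$ does not depend on $Q$ or $R$. It depends on $W$ only through $\operatorname{Im}W$, and it cannot increase when this image is enlarged. Indeed, $\operatorname{Im}W'\subseteq\operatorname{Im}W$ implies $W'\preceq CW$ for some $C$, and $X_K$ is linear and monotone in $W$.

**Theorem 2 (Exact exponents).** *Suppose that Assumption 1 holds, that $(A,B)$ is controllable with indices $\kappa_1\ge\dots\ge\kappa_m$, and that $\operatorname{Im}W=\operatorname{Im}B$. With $\ell$ as in (2),*
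$$
\alpha=\ell\quad\text{(DT)},\qquad \alpha=2\kappa_1\quad\text{(CT)}. \tag{5}
$$
*Consequently, $\mu(\nu)\asymp\min\{1,\nu^{1-\ell}\}$ in discrete time and $\mu(\nu)\asymp\nu^{1-2\kappa_1}$ in continuous time. If only $\operatorname{Im}B\subseteq\operatorname{Im}W$ is assumed, the values in (5) are upper bounds on $\alpha$.*

Equivalently, $\ell$ is the largest integer not exceeding $m-1$ such that
$$
\kappa_1\ge\ell,\quad\kappa_2\ge\ell-1,\quad\dots,\quad\kappa_\ell\ge1 .
$$
In the Young diagram of the indices, the discrete-time exponent is therefore set by the largest staircase, and the continuous-time exponent by the longest row.

The exponent also limits what gradient methods can do.

**Corollary 1 (Slow descent and sensitivity to bias).** *Suppose that Assumptions 1 and 2 hold.*

1. *Let $\alpha>1$ and $\sigma,\bar\eta>0$. Consider stabilizing iterates $K_{i+1}=K_i-\eta_i\nabla J(K_i)$ with $0<\eta_i\le\bar\eta$ and $J(K_{i+1})\le J(K_i)-\sigma\eta_i\|\nabla J(K_i)\|_F^2$. From some initial gain in $\mathcal K_\nu$, every such sequence needs $\gtrsim(\sigma/\bar\eta)\,\nu^{\alpha-1}$ steps to enter $\mathcal K_{\nu/2}$.*
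2. *Let $\alpha>2$ and $\varepsilon>0$. For every sufficiently large $\nu$, there is a constant matrix $D$ with $\|D\|_F\le\varepsilon$ such that $\dot K=-\nabla J(K)+D$ has an equilibrium of cost $\nu$.*

*Proof.* For 1), start at distance $r(\nu)$ from $K^\star$. The decrease condition gives $\sum_i\|K_{i+1}-K_i\|_F^2\le\bar\eta\nu/\sigma$. If $K_N\in\mathcal K_{\nu/2}$, the Cauchy–Schwarz inequality gives $(r(\nu)-r(\nu/2))^2\le N\bar\eta\nu/\sigma$. The left side has order $\nu^\alpha$, as shown in Section 4.2. For 2), take $D=\nabla J(K)$ at a gain attaining $g(\nu)$, and note that $g(\nu)\to0$. ∎

### 3.3 Discussion and examples

For a generic pair $(A,B)$, the controllability indices differ by at most one, so $\ell=\min\{m-1,\lceil n/m\rceil\}$. Over all controllable pairs with $n$ states, the largest value of $\ell$ is the largest integer with $\ell(\ell+1)/2\le n-1$. In the setting of Theorem 2, the worst exponent in dimension $n$ is thus about $\sqrt{2n}$ in discrete time, against $2n$ in continuous time.

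Part 2) of Corollary 1 shows that the tolerance to small gradient errors established in [7] does not extend to (C2). In the setting of Theorem 2, it fails in discrete time for the indices $(3,2,1,1)$, and in continuous time whenever $m<n$.

**Example 1 (Bounded gradient with three inputs).** Consider the discrete-time system
$$
x_1^+=u_1,\qquad x_2^+=x_1,\qquad x_3^+=u_2,\qquad x_4^+=u_3,
$$
where subscripts denote coordinates. Take $Q=I$, $R=I$, and $W=BB^{\mathsf T}=\operatorname{diag}(1,0,1,1)$. The indices are $(2,1,1)$, so $\ell=2$. The gain $K=0$ is optimal, with $J^\star=4$. For
$$
K=\begin{bmatrix}0&0&0&0\\ a&0&0&0\\ 0&h&b&0\end{bmatrix},
$$
the matrix $A_K$ is nilpotent. Summing the three impulse responses gives
$$
J(K)-J^\star=2\big(a^2+b^2+(ab+h)^2\big).
$$

The gradient has no component outside these three entries. To see this, use $\nabla J=2(K+B^{\mathsf T}P_KA_K)X_K$ [1], where $P_K=\sum_t(A_K^{\mathsf T})^t(I+K^{\mathsf T}K)A_K^t$. The matrix $A_K$ shifts the coordinate blocks $\{1\}\to\{2,3\}\to\{4\}$. Hence $X_K$ and $P_K$ are block diagonal, and $\nabla J$ has the zero pattern of $K$.

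At $a=b=\tau$ and $h=-\tau^2-1$, the partial derivatives in $a$ and $b$ vanish. We obtain
$$
J(K)-J^\star=4\tau^2+2,\qquad\|\nabla J(K)\|_F=4 .
$$
So (1) has no global constant, although (C2) holds and both weights are identity matrices. □

**Example 2 (Two inputs without (C2)).** Consider the controllable system $x_1^+=u_1$, $x_2^+=x_1$, $x_3^+=u_2$, with $Q=I$ and $R=I$. Let $W$ be the orthogonal projector onto $c^\perp$, where $c=(1,-2,0)^{\mathsf T}$.

If $X_K$ were singular, then $c^{\mathsf T}A_K=\lambda c^{\mathsf T}$ for some $\lambda$. This forces $u_1=(2+\lambda)x_1-2\lambda x_2$, so that $2$ is an eigenvalue of $A_K$. Hence Assumption 2 holds. Since $c^{\mathsf T}B\neq0$, Theorem 1 shows that the cost is not globally gradient dominated. In particular, the inclusion in condition 2) does not follow from the standing assumptions. □

## 4 Proofs based on the size of sublevel sets

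### 4.1 Proof of Theorem 1 via two key lemmas

The classification follows from an upper and a lower bound on the size of stabilizing gains.

**Lemma 2.** *In the setting of Theorem 1, if one of conditions 1)–3) holds, then $\|K\|_F^2\lesssim E(K)$ on $\mathcal K$.*

**Lemma 3.** *In the setting of Theorem 1, if none of conditions 1)–3) holds, then there are gains $K_\tau\in\mathcal K$ with $E(K_\tau)\lesssim\tau^2$ and $\|K_\tau\|_F\gtrsim\tau^2$ as $\tau\to\infty$.*

**Proof of Theorem 1.** By (4), Lemma 2 gives $\alpha\le1$, and Lemma 3 gives $\alpha\ge2$. By Proposition 1, we have $\mu(\nu)\asymp1$ in the first case. In the second case, $g(\nu)\lesssim1$ and $\mu(\nu)\lesssim1/\nu$. ∎

### 4.2 Proof of Proposition 1

We use the following standard facts [16, 17].

- Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets admits a semialgebraic selection.
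- A semialgebraic function $f$ on a half-line is eventually $C^1$. Unless it is eventually zero, there are $a\ne0$ and a rational $p$ with $f(\nu)/\nu^p\to a$ and $\nu f'(\nu)/f(\nu)\to p$.

The cost $J$ is rational on the open semialgebraic set $\mathcal K$. Hence $r$ and $g$ are semialgebraic, and each is asymptotic to a positive multiple of a rational power of $\nu$. Write $\alpha/2$ for the exponent of $r$. Since $r$ is nondecreasing, $\alpha\ge0$. By the definition of $r$, the bound $\|K\|_F^2\lesssim(1+J(K))^a$ holds for $a=\alpha$ and for no smaller $a\geq0$. Together with Lemma 1, this proves (4).

Select a semialgebraic curve $\gamma$ with $J(\gamma(\nu))=\nu$ and $\|\nabla J(\gamma(\nu))\|_F=g(\nu)$. The third fact, applied to each entry of $\gamma-K^\star$, gives $\|\gamma'(\nu)\|_F\lesssim r(\nu)/\nu$. Differentiating $J(\gamma(\nu))=\nu$, we find
$$
1=\operatorname{Tr}\big(\nabla J(\gamma(\nu))^{\mathsf T}\gamma'(\nu)\big)\lesssim g(\nu)\,r(\nu)/\nu. \tag{6}
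$$

The gradient flow from $\mathcal K_\nu$ stays in this compact set and satisfies $\dot J\le-g(J)^2$. Since $g(s)\asymp g(\nu)$ uniformly for $s\in[\nu/2,\nu]$, we have
$$
T(\nu)\lesssim\nu/g(\nu)^2. \tag{7}
$$
Now start the flow in $\mathcal K_\nu$ at distance $r(\nu)$ from $K^\star$, and let $t_0$ be the time at which it enters $\mathcal K_{\nu/2}$. Then
$$
\big(r(\nu)-r(\nu/2)\big)^2\le t_0\int_0^{t_0}\|\dot K\|_F^2\,dt\le T(\nu)\,\nu/2 . \tag{8}
$$
If $\alpha>0$, then $r(\nu/2)/r(\nu)\to2^{-\alpha/2}<1$, so the left side of (8) has order $\nu^\alpha$. Combining (8), (7), and (6) gives
$$
\nu^{\alpha-1}\lesssim T(\nu)\lesssim\nu/g(\nu)^2\lesssim\nu^{\alpha-1}.
$$
This proves the claims about $g$ and $T$.

Finally, $g(s)^2/(s-J^\star)$ is bounded away from zero on bounded ranges of $s$, by [6, Cor. 1]. For large $s$ it is $\gtrsim s^{1-\alpha}$ by (6), with a matching upper bound when $\alpha>0$. Since $\mu$ is nonincreasing, we conclude that $\mu(\nu)\asymp\min\{1,\nu^{1-\alpha}\}$. ∎

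### 4.3 Proof of Lemma 2

We first record identities that are used again in Section 5. Fix a gain $K_0$, and put $A_0=A_{K_0}$ and $\Delta=K-K_0$. Define the return difference and the sensitivity by
$$
L(w)=I-w\Delta(I-wA_0)^{-1}B,\qquad S(w)=I+w\Delta(I-wA_K)^{-1}B .
$$
Denote their Taylor coefficients at $w=0$ by $L_k$ and $S_k$. The resolvent identity and Sylvester's determinant identity give
$$
\Delta(I-wA_0)^{-1}=L(w)\,\Delta(I-wA_K)^{-1},\qquad (I-wA_K)^{-1}B=(I-wA_0)^{-1}B\,S(w), \tag{9}
$$
$$
L(w)S(w)=I,\qquad\det L(w)=\frac{\det(I-wA_K)}{\det(I-wA_0)} . \tag{10}
$$

Now let $K_0,K\in\mathcal K$ in discrete time, and set $M=E(K)^{1/2}\ge1$. We have
$$
\sum_{t\ge0}\|\Delta A_K^tW^{1/2}\|_F^2=\operatorname{Tr}(\Delta X_K\Delta^{\mathsf T})\lesssim M^2. \tag{11}
$$
All eigenvalues of $A_0$ and $A_K$ lie in the unit disk. Hence (10) and (11) imply
$$
|\det L(w)|\le3^n,\qquad\|\Delta(I-wA_K)^{-1}W^{1/2}\|\lesssim M\qquad(|w|\le\tfrac12). \tag{12}
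$$
If $\operatorname{Im}B\subseteq\operatorname{Im}W$, then $B=W^{1/2}G$ for a fixed matrix $G$. Using $L=(\det L)\operatorname{adj}S$, we then obtain
$$
\|S_k\|\lesssim M,\qquad\|S(w)\|\lesssim M,\qquad\|L(w)\|\lesssim M^{m-1}\qquad(k\ge0,\ |w|\le\tfrac12). \tag{13}
$$

It remains to show $\|\Delta\|\lesssim M$ under each of the three conditions.

*Condition 3).* The term $t=0$ in (11) gives $\|\Delta W^{1/2}\|\lesssim M$. This suffices when $W\succ0$.

*Condition 1).* Here $L=\det L$ is scalar. By (9) and (12), $\|\Delta(I-wA_0)^{-1}W^{1/2}\|\lesssim M$ on $|w|\le1/2$. Cauchy's estimates give $\|\Delta A_0^tW^{1/2}\|\lesssim M$ for $0\le t<n$. The columns of the fixed matrices $A_0^tW^{1/2}$ span $\mathbb R^n$, because $X_{K_0}\succ0$.

*Condition 2).* By (13) with $m=2$ and Cauchy's estimates, $\|\Delta A_0^tB\|\lesssim M$ for $0\le t<n$. Thus $\Delta$ has norm $\lesssim M$ on $\mathcal C$. It also has norm $\lesssim M$ on $\operatorname{Im}W$, and these two subspaces span $\mathbb R^n$. ∎

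### 4.4 Proof of Lemma 3

The construction starts from a vector $c\in\ker W$. One input stores an amplified copy of the signal $c^{\mathsf T}x$ in another state coordinate $d^{\mathsf T}x$. The combination $(d-\tau c)^{\mathsf T}x$ then has coefficients of size $\tau$, but its values remain of size one. Feeding it back with a second factor $\tau$ produces a gain of size $\tau^2$ whose signals have size only $\tau$.

The following lemma provides a place to store the copy without affecting $c^{\mathsf T}x$.

**Lemma 4.** *Let $(A,B)$ be stabilizable in discrete time, let $\operatorname{rank}B=m$, and let $c\in\mathbb R^n$. Suppose that $1\le k\le m-1$, or that $1\le k\le m$ and $c\perp\mathcal C$. Then there exist*

- *a gain $K_0\in\mathcal K$, with closed-loop matrix $A_0$,*
- *an $A_0$-invariant subspace $\mathcal V\subseteq c^\perp$,*
- *linearly independent vectors $b_1,\dots,b_k\in\mathcal V\cap\operatorname{Im}B$, and a vector $d$,*

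*such that $d^{\mathsf T}b_1=1$ and $d^{\mathsf T}A_0^tb_i=0$ for all $(t,i)\ne(0,1)$.*

*Proof.* We first find $F$ and a matrix $U\in\mathbb R^{m\times k}$ of rank $k$ with $c^{\mathsf T}A_F^tBU=0$ for all $t\ge0$. If $c\perp\mathcal C$, take $F=0$ and any $U$ of rank $k$. Otherwise, let $\rho\ge0$ be the least integer for which $h^{\mathsf T}:=c^{\mathsf T}A^\rho B\ne0$. Choose $U$ with $h^{\mathsf T}U=0$, and set
$$
F=-h\,c^{\mathsf T}A^{\rho+1}/\|h\|^2 .
$$
Then $c^{\mathsf T}A_F^t=c^{\mathsf T}A^t$ for $t\le\rho$, and $c^{\mathsf T}A_F^{\rho+1}=0$. This gives the required identity.

Let $\mathcal V\subseteq c^\perp$ be the controllable subspace of $(A_F,BU)$. Apply Brunovský's theorem [13] to the restriction of this pair to $\mathcal V$. It gives a gain $F'=F+UF_1$, a basis $b_1,\dots,b_k$ of $\operatorname{Im}(BU)$, and integers $n_i\geq1$ with two properties. The vectors $A_{F'}^tb_i$, for $0\le t<n_i$, form a basis of $\mathcal V$, and $A_{F'}^{n_i}b_i=0$.

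Choose $d$ so that $d^{\mathsf T}$ equals one on $b_1$ and zero on the other basis vectors. By Lemma A.1, some $K_0\in\mathcal K$ agrees with $F'$ on $\mathcal V$. ∎

**Proof of Lemma 3.** If conditions 1)–3) all fail, then $m\ge2$, and some nonzero $c\in\ker W$ falls under one of the following cases.

- *Case I: $m\ge3$ or $c\perp\mathcal C$.* Apply Lemma 4 with $k=2$. Set $b'=b_2$ and $b''=0$.
- *Case II: $m=2$ and $c^{\mathsf T}B\ne0$.* Apply Lemma 4 with $k=1$. Set $b'=b_1$, and choose $b''\in\operatorname{Im}B$ with $c^{\mathsf T}b''=1$.

In both cases $0\neq b'\in\mathcal V$, and
$$
d^{\mathsf T}b'=c^{\mathsf T}b'',\qquad d^{\mathsf T}A_0^tb'=0\quad(t\ge1). \tag{14}
$$
Fix $\theta>0$ so small that $A_1=A_0+\theta b''d^{\mathsf T}$ is stable. Since $B$ is injective and $b_1,b',b''\in\operatorname{Im}B$, we can define $K_\tau$ by
$$
BK_\tau=BK_0+\tau\,b_1c^{\mathsf T}A_0+\theta(\tau b'+b'')(d-\tau c)^{\mathsf T}. \tag{15}
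$$
We have $\tau^{-2}BK_\tau\to-\theta b'c^{\mathsf T}\ne0$, so $\|K_\tau\|_F\asymp\tau^2$.

A closed-loop trajectory satisfies
$$
x_{t+1}=A_0x_t+b_1p_t+(\tau b'+b'')q_t,\qquad p_t=\tau c^{\mathsf T}A_0x_t,\quad q_t=\theta(d-\tau c)^{\mathsf T}x_t. \tag{16}
$$
Define $z_0=x_0$ and $z_{t+1}=A_0z_t+b''q_t$. Then
$$
x_{t+1}-z_{t+1}=\sum_{s=0}^tA_0^{t-s}(b_1p_s+\tau b'q_s)\in\mathcal V. \tag{17}
$$
Since $\mathcal V\subseteq c^\perp$ is $A_0$-invariant, we have $c^{\mathsf T}x_t=c^{\mathsf T}z_t$ and $p_t=\tau c^{\mathsf T}A_0z_t$. Apply $d^{\mathsf T}$ to (17). By Lemma 4 and (14), only the term $s=t$ survives:
$$
d^{\mathsf T}(x_{t+1}-z_{t+1})=p_t+\tau c^{\mathsf T}b''q_t=\tau c^{\mathsf T}z_{t+1}=\tau c^{\mathsf T}x_{t+1}.
$$
Therefore
$$
q_t=\theta\,d^{\mathsf T}z_t,\qquad z_{t+1}=A_1z_t\qquad(t\ge1). \tag{18}
$$
For every $x_0$, the sequences $z_t$, $p_t$, and $q_t$ thus decay geometrically. Since $A_0$ is stable, (16) gives $x_t\to0$. Hence $K_\tau\in\mathcal K$.

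Now let $x_0\in\operatorname{Im}W$. Then $c^{\mathsf T}x_0=0$, so (18) also holds at $t=0$. Consequently, $z_t=A_1^tx_0$ does not depend on $\tau$. The forcing term in (16), which equals $B(u_t-K_0x_t)$, therefore has $\ell_2$ norm $\lesssim\tau\|x_0\|$. Stability of $A_0$ and injectivity of $B$ give the same bound for $(x_t)$ and $(u_t)$. Taking expectations yields $E(K_\tau)\lesssim\tau^2$. ∎

## 5 Proof of Theorem 2 via polynomial matrices

Assumption 2 holds by (C2). By the remarks after Proposition 1, it suffices to prove (5) for $W=BB^{\mathsf T}$.

An invertible change of variables $(x,u)\mapsto(Vx,Gu+Fx)$ changes $E$ by at most a constant factor and acts on gains by an invertible affine map. It therefore preserves (4). It also preserves the relation $\operatorname{Im}W=\operatorname{Im}B$. By Brunovský's theorem [13], we may thus assume that the vectors
$$
A^{k-1}Be_j\qquad(1\le j\le m,\ 1\le k\le\kappa_j)
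$$
form the standard basis, that $A^{\kappa_j}Be_j=0$, and that $W=BB^{\mathsf T}$.

Use the matrices $L$ and $S$ of Section 4.3 with $K_0=0$. The algebraic identities (9) and (10) hold in both time models. Since $L_k=-KA^{k-1}B$ for $k\geq1$, gains correspond bijectively to real polynomial matrices with $L(0)=I$ whose $j$th column has degree at most $\kappa_j$. Moreover,
$$
\|K\|_F^2=\sum_{k\ge1}\|L_k\|_F^2,\qquad\det L(w)=\det(I-wA_K). \tag{19}
$$
The task is to compare the coefficients of $L$ with the size of its inverse $S$.

### 5.1 Discrete time: the lower bound

If $\ell=0$, there is nothing to prove. Otherwise, put $N=\sum_{j=1}^{\ell}e_{j+1}e_j^{\mathsf T}\in\mathbb R^{m\times m}$, which is well defined because $\ell\le m-1$. Consider
$$
L(w)=\sum_{k=0}^{\ell}(\tau wN)^k=(I-\tau wN)^{-1}.
$$
For $j\le\ell$, column $j$ has degree $\ell+1-j\le\kappa_j$, and the other columns are constant. Hence $L$ corresponds to a gain $K$.

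Since $\det L=1$, the matrix $A_K$ is nilpotent by (19). The input response is given by $S(w)-I=-\tau wN$. By (9), the state response is $(I-wA)^{-1}B(I-\tau wN)$. Both are polynomials of bounded degree with coefficients $\lesssim\tau$, so $E(K)\lesssim\tau^2$. On the other hand, $\|K\|_F\ge\|L_\ell\|_F=\tau^\ell$. By (4), $\alpha\ge\ell$.

### 5.2 Discrete time: the upper bound

Let $K\in\mathcal K$ and $M=E(K)^{1/2}$. By (13), (19), and Cauchy's estimates, $\|K\|_F\lesssim M^{m-1}$. In view of (2), it remains to show that
$$
\|K\|_F\lesssim M^{\kappa_{j+1}+j}\qquad(0\le j\le m-1). \tag{20}
$$

Comparing coefficients in $LS=I$ gives $L_k=-\sum_{i=1}^kL_{k-i}S_i$. Since $\|S_i\|\lesssim M$, induction yields
$$
\|L_k\|\lesssim M^k\qquad(0\le k\le\kappa_1). \tag{21}
$$
This proves (20) for $j=0$.

For $j\ge1$, split $L=[L',L'']$ after the first $j$ columns, and partition $S$ accordingly. The columns of $L''$ have degree at most $\kappa_{j+1}$. By (21), $\|L''(w)\|\lesssim M^{\kappa_{j+1}}$ on $|w|\le1/2$. The first $j$ columns of $LS=I$ read
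$$
L'S_{11}+L''S_{21}=\begin{bmatrix}I_j\\0\end{bmatrix}.
$$
Multiply on the right by $\operatorname{adj}S_{11}$, whose norm is $\lesssim M^{j-1}$ by (13). With $\delta=\det S_{11}$, we obtain
$$
\|\delta(w)L'(w)\|\lesssim M^{\kappa_{j+1}+j}\qquad(|w|\le\tfrac12). \tag{22}
$$

The factor $\delta$ may vanish in the disk, so we remove it by averaging logarithms. For $f$ analytic near $|w|\le1/2$, put
$$
\mathsf M(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big|f(e^{\mathrm i\phi}/2)\big|\,d\phi\Big).
$$
The function $\delta$ is analytic in the unit disk, and $\delta(0)=1$. Jensen's formula gives $\mathsf M(\delta)\ge1$. By (22), every nonzero entry $f$ of $L'$ therefore satisfies
$$
\mathsf M(f)\le\mathsf M(\delta)\,\mathsf M(f)=\mathsf M(\delta f)\lesssim M^{\kappa_{j+1}+j}.
$$
For a polynomial $f=\sum_kf_kw^k$ of degree at most $n$, Mahler's inequality [15] gives $2^{-k}|f_k|\le\binom nk\mathsf M(f)$. Hence the coefficients of $L'$ are $\lesssim M^{\kappa_{j+1}+j}$. The coefficients of $L''$ obey the same bound by (21). This proves (20), and so $\alpha\le\ell$.

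### 5.3 Continuous time

We substitute $w=1/s$. For the upper bound, let $K\in\mathcal K$ and write $E=E(K)$. The matrix
$$
S(1/s)-I=K(sI-A_K)^{-1}B
$$
is the Laplace transform of $Ke^{A_Kt}B$, whose squared $L_2$ norm is at most $E$. For real $s\ge2E$, the Cauchy–Schwarz inequality gives
$$
\|S(1/s)-I\|\le\sqrt{E/(2s)}\le\tfrac12,
$$
and hence $\|L(1/s)\|\le2$. The polynomial $\xi\mapsto L(\xi/(2E))$ has degree at most $\kappa_1$ and is thus bounded by $2$ on $[0,1]$. By equivalence of norms on such polynomials, $\|L_k\|\lesssim E^k$. Therefore $\|K\|_F\lesssim E^{\kappa_1}$, and $\alpha\le2\kappa_1$.

For the lower bound, take $L(w)=\operatorname{diag}\big((1+\tau w)^{\kappa_j}\big)$. By (19), all eigenvalues of $A_K$ equal $-\tau$, and $\|K\|_F\ge\tau^{\kappa_1}$. By (9), the nonzero entries of the input and state responses have Laplace transforms
$$
\frac{s^{\kappa_j}}{(s+\tau)^{\kappa_j}}-1\qquad\text{and}\qquad\frac{s^{\kappa_j-k}}{(s+\tau)^{\kappa_j}}\quad(1\le k\le\kappa_j).
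$$
Each has the form $\tau^{-k}f(s/\tau)$ with $k\ge0$, where $f$ is stable, strictly proper, and independent of $\tau$. The corresponding squared $L_2$ norm is a constant multiple of $\tau^{1-2k}$. Thus $E(K)\lesssim\tau$, and $\alpha\ge2\kappa_1$.

This establishes (5). Proposition 1 gives the stated orders of $\mu(\nu)$. ∎

## 6 Conclusion

Under the assumptions of [6], with independent inputs, we have determined which discrete-time LQR costs are globally gradient dominated. With three or more inputs, a global constant requires a positive definite initial covariance. For controllable systems with $\operatorname{Im}W=\operatorname{Im}B$, the controllability indices determine the exact rate at which the constant decays in both time models.

Two matters are left open. Our estimates concern a fixed system, and the semialgebraic argument does not give explicit multiplicative constants. We also have only bounds on $\alpha$, and no general formula, when $\operatorname{Im}W$ lies strictly between $\operatorname{Im}B$ and $\mathbb R^n$.

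## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[2] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Global exponential convergence of gradient methods over the nonconvex landscape of the linear quadratic regulator," in *Proc. IEEE CDC*, 2019.

[4] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, 2021.

[5] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," *SIAM J. Control Optim.*, vol. 64, 2026; arXiv:2503.10964.

[6] Y. Watanabe and Y. Zheng, "Gradient dominance in the linear quadratic regulator: A unified analysis for continuous-time and discrete-time systems," arXiv:2602.22577, 2026.

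[7] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Systems & Control Letters*, vol. 188, 2024.

[8] E. D. Sontag, "Some remarks on gradient dominance and LQR policy optimization," arXiv:2507.10452, 2025.

[9] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," arXiv:2610.00297, 2026.

[10] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[11] D. D'Acunto and V. Grandjean, "A gradient inequality at infinity for tame functions," *Rev. Mat. Complut.*, vol. 18, 2005.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[13] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

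[14] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[15] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, 1960.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

## Appendix A: Technical proofs

### A.1 Extending a gain from an invariant subspace

The following fact is standard in geometric control [14] and holds in both time models.

**Lemma A.1.** *Let $(A,B)$ be stabilizable, and let $\mathcal V$ be an $A_F$-invariant subspace on which $A_F$ is stable. Then some $K_0\in\mathcal K$ agrees with $F$ on $\mathcal V$.*

*Proof.* Let $\pi:\mathbb R^n\to\mathbb R^n/\mathcal V$ be the quotient map, and let $\bar A$ be induced by $A_F$. A left eigenvector of $\bar A$ that annihilates $\pi B$ pulls back to a left eigenvector of $A$, with the same eigenvalue, that annihilates $B$. By the Hautus test, $(\bar A,\pi B)$ is stabilizable.

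Choose a stabilizing gain $\bar K$ for this pair, and put $K_0=F+\bar K\pi$. Then $A_{K_0}$ is stable on $\mathcal V$ and on the quotient, hence on $\mathbb R^n$. ∎

### A.2 Proof of Lemma 1

*Part 1).* The bound $1+J\lesssim E$ is immediate. For the converse, use detectability to choose $H$ such that $A+HQ^{1/2}$ is stable. Write
$$
Ax+Bu=(A+HQ^{1/2})x+(Bu-HQ^{1/2}x).
$$
In the $\ell_2$ or $L_2$ norm, this gives
$$
\|x\|_2^2\lesssim\|x_0\|^2+\|u\|_2^2+\|Q^{1/2}x\|_2^2 .
$$
Taking expectations and using $R\succ0$ yields $E\lesssim1+J$.

*Part 2).* We prove a stronger claim. Suppose that $X\succeq0$ and that the left side of (3), evaluated at a gain $F$ and at $X$, is negative semidefinite. We claim that $F\in\mathcal K$ and $X\succ0$.

Summing or integrating the inequality gives
$$
\sum_{t\ge0}A_F^tW(A_F^{\mathsf T})^t\preceq X\quad\text{(DT)},\qquad\int_0^\infty e^{A_Ft}We^{A_F^{\mathsf T}t}\,dt\preceq X\quad\text{(CT)}. \tag{23}
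$$
Hence $A_F$ is stable on the controllable subspace $\mathcal V$ of $(A_F,W^{1/2})$. By Lemma A.1, some $K_0\in\mathcal K$ agrees with $F$ on $\mathcal V$, and then $\operatorname{Im}X_{K_0}=\mathcal V$. Assumption 2 forces $\mathcal V=\mathbb R^n$. Thus $F\in\mathcal K$, and (23) gives $X\succeq X_F\succ0$.

*Part 3).* Let $K_i\in\mathcal K_\nu$. By part 1), the positive semidefinite matrices
$$
Z_i=\begin{bmatrix}I\\K_i\end{bmatrix}X_{K_i}\begin{bmatrix}I\\K_i\end{bmatrix}^{\mathsf T}
$$
are bounded. Pass to a subsequence converging to
$$
Z=\begin{bmatrix}X&Y^{\mathsf T}\\Y&U\end{bmatrix}\succeq0 .
$$
With $F=YX^\dagger$, where $X^\dagger$ is the pseudoinverse, we have $Y=FX$ and $U\succeq FXF^{\mathsf T}$. Equation (3) is affine in $Z_i$, so its limit is
$$
[A\ \ B]\,Z\,[A\ \ B]^{\mathsf T}-X+W=0\quad\text{(DT)},\qquad AX+BY+(AX+BY)^{\mathsf T}+W=0\quad\text{(CT)}.
$$
Therefore $(F,X)$ satisfies the hypothesis of the claim above. It follows that $F\in\mathcal K$ and $X\succ0$. Hence $K_i=(K_iX_{K_i})X_{K_i}^{-1}\to F$, and $J(F)\le\nu$ by continuity. This proves compactness.

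Finally, consider the connected component of $K^\star$ in the open set $\mathcal K$. If $J$ were bounded on it, this component would be a closed subset of a compact sublevel set. It would then be a nonempty compact open subset of $\mathbb R^{m\times n}$, which is impossible. So $J$ is unbounded on this component and takes every value in $[J^\star,\infty)$. ∎
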